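# The Possible Area–Delay Tradeoff Curves of Gate and Wire Sizing Under Elmore Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks which functions can be the area–delay tradeoff curve of a circuit whose gates and wires are sized continuously under the Elmore delay model. Such curves are known to be convex on log–log axes. We show that there is exactly one further restriction. If $\eta$ is the magnitude of the log–log slope and $k=\lfloor\eta\rfloor$, then $\eta$ must grow at rate at least $\eta(\eta-k)(k+1-\eta)/(\eta+k(k+1))$ as the logarithm of the delay falls. Conversely, every nonincreasing curve obeying this law is a limit of tradeoff curves, provided that the electrical constants and area weights may be arbitrary positive numbers. In particular, a power law is such a limit only if its exponent is an integer. We also give a rule that blends two sizings one component at a time. Its area guarantee is the best possible in terms of their areas and delays, and it can beat geometric interpolation by an unbounded factor.**

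***Index Terms*—Area–delay tradeoff, gate sizing, geometric programming, Lagrangian relaxation, wire sizing.**

## I. Introduction

A circuit is seldom sized only once. Timing budgets move throughout a design project, and each move is judged by the area or power it will cost. The designer's real interest is therefore the tradeoff curve $A(T)$, which gives the least area for each delay bound $T$.

Computing points of this curve is well understood. Fishburn and Dunlop [8] cast sizing as a geometric program, and Sapatnekar *et al.* [14] solved it by convex programming. Chen, Chu, and Wong [5] showed that the optimal Lagrange multipliers form a flow, which reduces the Lagrangian subproblem to minimizing area plus a weighted sum of delays. They traced the curve by reusing the multipliers of one point at the next. Their method was analyzed further in [6] and [16]. Berkelaar *et al.* [3] computed entire curves for a piecewise linear model.

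Less is known about the shape of the curve. Zyuban and Strenski [17] described the energy–delay version by its log–log slope, which they called hardware intensity. Pénzes *et al.* [12] gave approximate formulas for energy–delay optima, and Aizik and Kolodny [1] studied the energy saved per unit of added delay. To our knowledge, the strongest property proved for all circuits is that $\ln A$ is convex in $\ln T$ [4], [7]. General geometric programming can give no more, since any maximum of finitely many decreasing power laws is the tradeoff curve of some geometric program.

In this paper, we determine, up to limits, which curves come from circuits. Let $\eta=-d\ln A/d\ln T$. The answer, stated here for smooth curves, is that $\eta\ge0$ and

$$-\frac{d\eta}{d\ln T}\ \ge\ \varphi(\eta):=\frac{\eta\,(\eta-k)(k+1-\eta)}{\eta+k(k+1)},\qquad k=\lfloor\eta\rfloor, \tag{1}$$

where $\varphi(0)=0$. Thus the slope can rest at an integer and nowhere else. Area can follow $1/T$ or $1/T^2$, but no sequence of circuits, however large, approaches $1/T^{3/2}$ on an interval. The law holds in every technology described by the model. The converse uses the freedom to choose the constants of each gate.

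The law also improves the two standard estimates of unsolved points. From one solved point and its multipliers, we obtain a sharp lower bound on the whole curve. From two sizings, we construct intermediate sizings with the best possible area guarantee.

Our starting point is the subproblem of [5]. There, the Kuhn–Tucker conditions on arrival times give a flow of multipliers. The conditions on sizes give a second flow, and the integers in (1) are the lengths of its paths. Balance conditions of this kind are familiar from matrix balancing [10] and from the equal-effort rule of logical effort [15]. Bounding a posynomial by a sum of arithmetic–geometric mean (AM–GM) inequalities is also classical [7], [13]. What we add is the law, its converse, and the blending rule.

Section II fixes the model. Section III proves the characterization. Section IV treats blending, several deadlines, power, and other gate models. Section V gives numerical examples.

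## II. Preliminaries

We use the model of [5]. A combinational circuit has $n$ sizable gates and wire segments. A *sizing* is a vector $x$ with $L_i\le x_i\le U_i$, where $0<L_i\le U_i<\infty$. Component $i$ has area $\alpha_ix_i$, resistance $\hat r_i/x_i$, and capacitance $\hat c_ix_i+f_i$. A gate presents this capacitance at each input pin, and a wire is a $\pi$-section. Input drivers have fixed resistances, and outputs have fixed loads. All these constants are positive. If some are allowed to be zero, we call the circuit *ideal*.

The delay $D_i$ of a component or driver is its resistance times its downstream capacitance. Let $P$ be the set of input–output paths, and put

$$\mathrm{Area}(x)=\sum_i\alpha_ix_i,\qquad \mathrm{Delay}(x)=\max_{p\in P}\sum_{i\in p}D_i(x).$$

The *tradeoff curve* is $A(T)=\min\{\mathrm{Area}(x):\mathrm{Delay}(x)\le T\}$. It is infinite below the minimum delay $T_{\min}$.

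Introduce two constants $x_{\rm in}=x_{\rm out}=1$, regarded as lying upstream and downstream of all components. Elmore delay then has the following *ratio form*: every delay is a nonnegative combination of terms $x_j/x_i$ with $i$ strictly upstream of $j$. Constant terms are multiples of $x_{\rm out}/x_{\rm in}$.

Give each path a multiplier $\lambda_p\ge0$, and let $\mu_i=\sum_{p\ni i}\lambda_p$ and $m=\sum_p\lambda_p$. By path decomposition, these are exactly the weights that arise from the flow-conserving multipliers of [5], where $m$ is called $\mu_0$. The weighted delay $W(x)=\sum_i\mu_iD_i(x)$ satisfies $W(x)\le m\,\mathrm{Delay}(x)$. The subproblem is

$$\mathcal{LRS}/\mu:\quad\text{Minimize }\ \mathrm{Area}(x)+W(x)\ \text{ over all sizings.}$$

We call $(x,\mu)$ *optimal for $T$* if $x$ solves $\mathcal{LRS}/\mu$, $\mathrm{Delay}(x)\le T$, and $W(x)=mT$. In that case $\mathrm{Area}(x)=A(T)$. Such a pair exists for every $T>T_{\min}$, because the problem is convex in $\ln x$ and satisfies Slater's condition.

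Throughout, $\theta_l=l/(l+1)$.

## III. Characterizing the Tradeoff Curves

Section III-A states the problem, and Section III-B describes the curves for which (1) is tight. Section III-C shows that all circuits obey the law. Sections III-D and III-E build circuits for a given curve.

### A. Problem Formulation

Let $F$ be a positive function on an open interval $I\subseteq(0,\infty)$. We call $F$ *attainable* if the tradeoff curves of some sequence of circuits converge to $F$ at every point of $I$.

Write $u=-\ln T$ and $y(u)=\ln F(T)$. When $y$ is convex, its right derivative $\eta(u)$ is the *intensity*. Since curves may have corners, we use (1) in integrated form. We say that $F$ obeys the *curvature law* if $y$ is convex and nondecreasing and

$$\eta(v)-\eta(u)\ \ge\ \int_u^v\varphi(\eta(s))\,ds\qquad\text{for all }u<v. \tag{2}$$

### B. Extremal Curves

An *extremal* is a curve whose log–log form $Y$ satisfies $Y'\ge0$ and $Y''=\varphi(Y')$ on the whole line. The function $\varphi$ is bounded and Lipschitz, and it vanishes exactly at the integers. So exactly one extremal passes through a given point with a given intensity. It is a power law if that intensity is an integer. Otherwise $Y'$ increases strictly between two consecutive integers.

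*Lemma 1:* Let $\eta_0=k+\omega>0$, with $k$ an integer and $0\le\omega<1$, and let $m=\eta_0A_0/T_0$. The extremal through $(T_0,A_0)$ with intensity $\eta_0$ consists of the points $(S(\tau),B(\tau))$, $\tau>0$, where

$$\begin{aligned}B(\tau)&=A_0\left[(1-\omega)\tau^{\theta_k}+\omega\tau^{\theta_{k+1}}\right],\\ S(\tau)&=\frac{A_0}{m\tau}\left[k(1-\omega)\tau^{\theta_k}+(k+1)\omega\tau^{\theta_{k+1}}\right].\end{aligned} \tag{3}$$

Its slope is $dB/dS=-m\tau$. Its intensity is $k+\omega(\tau)$, where $\omega(\tau)$ is the share of the second term in $B(\tau)$.

*Proof:* The function $S$ decreases from $\infty$ to $0$, and $(S(1),B(1))=(T_0,A_0)$. Termwise differentiation gives $dB=-m\tau\,dS$. The intensity is therefore $\eta=m\tau S/B=k+\omega(\tau)$. Writing $\omega$ for $\omega(\tau)$, we have

$$\frac{d\eta}{d\ln\tau}=\frac{\omega(1-\omega)}{(k+1)(k+2)},\qquad\frac{d\ln B}{d\ln\tau}=\frac{\eta+k(k+1)}{(k+1)(k+2)}.$$

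Hence $d\eta/du=\eta\,d\eta/d\ln B=\varphi(\eta)$. □

The next lemma is an instance of generalized convexity in the sense of Beckenbach [2] and Peixoto [11]. We include a proof to cover corners.

*Lemma 2:* $F$ obeys the curvature law if and only if each point of its graph lies on an extremal that is nowhere above $F$ on $I$. The law is preserved under positive, finite pointwise limits.

*Proof:* Suppose that the supporting extremals exist. Then $y$ is their supremum, so it is convex and nondecreasing. At almost every $u$, the monotone function $\eta$ is differentiable. At such a point, contact from below gives $Y'(u)=\eta(u)$ and $\eta'(u)\ge Y''(u)=\varphi(\eta(u))$. Since $\eta(v)-\eta(u)\ge\int_u^v\eta'$, we obtain (2).

Conversely, assume (2). Let $Y$ be the extremal with $Y(u_0)=y(u_0)$ and $Y'(u_0)=\eta(u_0)$, and put $e=Y'-\eta$. If $\Lambda$ is a Lipschitz constant of $\varphi$, then

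$$e(v)-e(u)\le\Lambda\int_u^v|e|\qquad(u<v).$$

Suppose $e(v)>0$ for some $v>u_0$, and let $w=\sup\{u\in[u_0,v]:e(u)\le0\}$. Letting $u$ tend to $w$ within this set shows that $w<v$ and $e(s)\le\Lambda\int_w^se$ on $(w,v]$. Gronwall's inequality gives $e(v)\le0$, a contradiction. So $e\le0$ to the right of $u_0$, and symmetrically $e\ge0$ to the left. Thus $Y\le y$.

Finally, when convex functions converge pointwise, their right derivatives converge wherever the limit is differentiable. Bounded convergence gives (2) at such points, and right continuity extends it to all points. □

### C. A Second Flow in $\mathcal{LRS}/\mu$

We now show that one solution of the subproblem bounds all the subproblems obtained by scaling $\mu$.

*Lemma 3:* Let $x$ solve $\mathcal{LRS}/\mu$. There are nonnegative numbers $z_0,\dots,z_n,z_\infty$ with

$$\sum_{l=0}^nz_l=\mathrm{Area}(x),\qquad\sum_{l=0}^nl\,z_l+z_\infty=W(x), \tag{4}$$

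such that for every sizing $x'$ and every $\tau>0$,

$$\mathrm{Area}(x')+\tau W(x')\ \ge\ \sum_{l=0}^n(l+1)z_l\tau^{\theta_l}+z_\infty\tau. \tag{5}$$

*Proof:* Form a network on the nodes $1,\dots,n$, in, and out. For each term $\gamma x_j/x_i$ of $W$, add an arc $i\to j$ whose flow is the value of that term at $x$. By the ratio form, the network is acyclic. Let

$$g_i=x_i\frac{\partial(\mathrm{Area}+W)}{\partial x_i}=\alpha_ix_i+\mathrm{inflow}(i)-\mathrm{outflow}(i).$$

By the Kuhn–Tucker conditions, $g_i>0$ only if $x_i=L_i$, and $g_i<0$ only if $x_i=U_i$.

Give node $i$ an *area supply* $\alpha_ix_i$, a *fixed supply* $\max(-g_i,0)$, and a demand $\max(g_i,0)$. Count the flow leaving node in as a fixed supply, and the flow entering node out as a demand. Every node is now balanced. So the flow decomposes into weighted paths from supplies to demands, some of which may have no arcs.

Let $z_l$ be the total weight of the paths that start at an area supply and have $l$ arcs. Let $z_\infty$ be the sum of weight times number of arcs over the other paths. This gives (4).

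Put $\rho_i=x_i'/x_i$. Then $\rho_i\ge1$ at every demand and $\rho_i\le1$ at every fixed supply. The left side of (5) is a weighted sum over the paths. Per unit weight, a path $i_0,\dots,i_l$ from an area supply contributes

$$\rho_{i_0}+\tau\sum_{s=1}^l\frac{\rho_{i_s}}{\rho_{i_{s-1}}}\ \ge\ (l+1)\left(\tau^l\rho_{i_l}\right)^{1/(l+1)}\ \ge\ (l+1)\tau^{\theta_l}$$

by AM–GM. A path from a fixed supply has $l\ge1$ and lacks the first term. It contributes at least $\tau l(\rho_{i_l}/\rho_{i_0})^{1/l}\ge\tau l$. Summing gives (5). □

*Lemma 4:* Let $(x,\mu)$ be optimal for $T_0$, and let $A_0=\mathrm{Area}(x)$. The extremal through $(T_0,A_0)$ with intensity $mT_0/A_0$ is nowhere above the tradeoff curve.

*Proof:* If $m=0$, then $x$ minimizes area and the extremal is constant. Otherwise write $mT_0/A_0=k+\omega$ as in Lemma 1, and fix $\tau$.

Let $\chi$ be the affine function of $\theta$ that agrees with $\tau^\theta$ at $\theta_k$ and $\theta_{k+1}$. By convexity, $\tau^\theta\ge\chi(\theta)$ outside $(\theta_k,\theta_{k+1})$. No exponent in (5) lies in this interval. Since $(l+1)\chi(\theta_l)=\chi(0)+l\chi(1)$, (4) and (5) give

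$$\mathrm{Area}(x')+\tau W(x')\ \ge\ \chi(0)A_0+\chi(1)mT_0=B(\tau)+m\tau S(\tau).$$

The equality is the same identity applied to the two terms of (3). If $\mathrm{Delay}(x')\le S(\tau)$, then $W(x')\le mS(\tau)$, and so $\mathrm{Area}(x')\ge B(\tau)$. □

### D. Decomposing a Curve into Chains

For the converse, let $F$ obey the law, and fix a compact subinterval of $I$. By Lemma 2 and compactness, $F$ can be approximated uniformly there by the maximum $\hat F$ of finitely many extremals. A small perturbation makes all their intensities positive.

The derivatives $Y'$ of two extremals solve the same first-order equation, so they are either identical or never equal. Distinct extremals therefore cross at most once. It follows that $\hat F$ has finitely many pieces, with endpoints $T_0>T_1>\dots>T_r$. On piece $j$, which is $[T_j,T_{j-1}]$, the intensity has a constant integer part $k_j$. The intensity does not drop from one piece to the next.

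Choose positive constants $J_1=1,J_2,\dots,J_r$ so that

$$\nu(T)=-\hat F'(T)/J_j\quad\text{on piece }j$$

defines a continuous function. It increases as $T$ decreases, and on each piece it is proportional to the parameter $\tau$ of Lemma 1.

We divide the area among finitely many *chains* $c$. Each has a continuous area $a_c(T)>0$ and a length $k_c(j)\in\{k_j,k_j+1\}$ on piece $j$, where it is called *short* or *long* accordingly. To *split* a chain is to replace it by two chains that have the same past lengths and share its past area in a fixed proportion. Parts of zero area are discarded.

Start at $T_0$ with one chain of area $\hat F(T_0)$. Suppose that piece $j$ begins with intensity $k_j+\omega$.

*Case 1—$j=1$ or $k_j>k_{j-1}$:* Split every chain into a short part and a long part in the proportion $(1-\omega):\omega$.

*Case 2—$k_j=k_{j-1}$:* Keep the long chains long. Split all short chains into a short part and a long part in one common proportion, so that the long chains together hold the share $\omega$ of the area. This is possible because the intensity has not dropped.

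Along piece $j$, let $a_c$ vary in proportion to $\nu^{\theta_{k_c(j)}}$. The short and long chains then reproduce the two terms of (3). Lengths never decrease, and on piece $j$,

$$\sum_ca_c=\hat F(T),\qquad\sum_ck_c(j)\,a_c=\nu J_jT. \tag{6}$$

Chain $c$ has *stages* $s=1,\dots,k_c(r)$. Stage $s$ is *active* on piece $j$ if $s\le k_c(j)$. Its delay $d_{c,s}(T)$ is $a_c/\nu$ while it is active. Before that, its delay is frozen at the value it has on activation. Define

$$\Delta_i(T)=\sum_c\ \sum_{s\le k_c(i)}d_{c,s}(T).$$

*Lemma 5:* $\Delta_i(T)\le J_iT$ for every $i$ and every $T\in[T_r,T_0]$.

*Proof:* The ratio $\Delta_i/T$ is continuous, and it equals $J_i$ on piece $i$ by (6). It suffices to show that, as $T$ decreases, the ratio is nondecreasing on earlier pieces and nonincreasing on later ones.

On a piece $j<i$, $\Delta_i$ is $J_jT$ plus a nonnegative constant from the frozen stages. This settles the earlier pieces.

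On a piece $j>i$, write $k=k_j$. Let $e_0$ and $e_1$ be the area-weighted averages of $k_c(i)$ over the short and the long chains. Both are constant on the piece. Let $t$ be the long area divided by the short area, which grows as $T$ decreases. By (6),

$$\frac{\Delta_i}{T}=J_j\,\frac{e_0+e_1t}{k+(k+1)t}.$$

This is constant if there are no long chains. Otherwise it is nonincreasing in $t$ provided that $ke_1\le(k+1)e_0$.

If $k_i=k$, then $e_0=k$ and $e_1\le k+1$, as required. If $k_i<k$, consider the last use of Case 1 up to piece $j$, which comes after piece $i$. It gave both classes the same area-weighted distribution of $k_c(i)$. Motion along a piece scales each class uniformly, and Case 2 transfers a proportional sample of the short class. So the distributions remain equal, and $e_0=e_1$. □

Next define sizes by $\xi_{c,1}=a_c$ and $\xi_{c,s+1}=\xi_{c,s}d_{c,s}$. On a piece where chain $c$ has length $l$,

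$$\xi_{c,s}=a_c^s/\nu^{s-1}\ \propto\ \nu^{1-s/(l+1)}\qquad(s\le l+1).$$

Thus $\xi_{c,s}$ grows as $T$ decreases if $s\le l$. It is constant if $s=l+1$, and also if $s>l+1$, since the later stages are frozen.

Put $L_{c,s}=\xi_{c,s}(T_0)$ and $U_{c,s}=\xi_{c,s}(T_r)$. Then $\xi(T)$ respects these bounds. Since lengths never decrease, on a piece where chain $c$ has length $l$ we have

$$L_{c,l+1}=\xi_{c,l+1}=a_c^{l+1}/\nu^l. \tag{7}$$

### E. Constructing the Circuit

It remains to make one delay bound enforce all $r$ constraints $\Delta_j\le J_jT$. We use many copies of the chains, joined by connections that skip different numbers of copies.

Fix a large integer $H$, and let $N=H^2$ and $h_j=\lceil J_jH\rceil$. A *link* is an ideal gate with zero area, resistance, and capacitance. It passes on an arrival time and adds no load or delay. The circuit has $N$ identical slices and is built as follows.

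1. In each slice, chain $c$ has gates $(c,1),\dots,(c,k_c(r)+1)$, each driving the next. All have $\hat c=1$, $f=0$, and the size bounds above.
2. The last gate of a chain has $\hat r=0$ and drives a primary output. The others, called stage gates, have $\hat r=1/H$.
3. Gate $(c,1)$ has $\alpha=1/N$ and is fed by a primary input of zero resistance. The other gates have $\alpha=0$.
4. Order the stage gates of a slice by the piece on which they become active, breaking ties by increasing $s$. Join each to the next by a link. The gates active on piece $j$ form a nonempty initial segment, called *prefix $j$*.
5. For each $j$ and each $q\le N-h_j$, add a link, called a *$j$-tap*, from the last gate of prefix $j$ in slice $q$ to the first stage gate of slice $q+h_j$.

The circuit is acyclic. Stage gate $(c,s)$ has delay $x_{c,s+1}/(Hx_{c,s})$, and all other delays are zero.

*Lemma 6:* For $T\in[T_r,T_0]$, the tradeoff curve $A_H$ of this ideal circuit satisfies

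$$A_H\big((1+J_r/H)T\big)\le\hat F(T),\qquad A_H(T)\ge\hat F(T)-\nu(T)T/H.$$

*Proof:* Give every slice the sizes $\xi(T)$. The area is $\hat F(T)$. A path that leaves a slice by a $j$-tap has visited only stage gates of prefix $j$ there. By Lemma 5, it has spent at most $J_jT/H\le h_jT/N$ in that slice. The skips $h_j$ along a path sum to less than $N$, and the last slice adds at most $\Delta_r/H\le J_rT/H$. This proves the first bound.

Now let $T$ lie on piece $j$, and take any sizing of delay at most $T$. Write $x^q$ for the sizes in slice $q$, and put

$$\Delta^q=\sum_c\sum_{s\le k_c(j)}x^q_{c,s+1}/x^q_{c,s}.$$

For each residue class of slices modulo $h_j$, one input–output path runs through prefix $j$ of all its slices. Adding these path delays gives $\sum_q\Delta^q/H\le h_jT$. So the average of $\Delta^q$ is at most $(J_j+1/H)T$.

With $l=k_c(j)$, AM–GM and (7) give

$$x^q_{c,1}+\nu\sum_{s\le l}\frac{x^q_{c,s+1}}{x^q_{c,s}}\ \ge\ (l+1)\left(\nu^lL_{c,l+1}\right)^{1/(l+1)}=(l+1)a_c.$$

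Sum over the chains, average over the slices, and apply (6). We obtain

$$\mathrm{Area}+\nu(J_j+1/H)T\ge\hat F(T)+\nu J_jT,$$

which is the second bound. □

We can now state the main result.

*Theorem 1:* In the model of Section II, with arbitrary positive constants, a positive function on an open interval is attainable if and only if it obeys the curvature law. Circuits without wires suffice to attain it.

*Proof:* By Lemmas 4 and 2, every tradeoff curve obeys the law for $T>T_{\min}$. If tradeoff curves converge to $F$ on $I$, then eventually $T_{\min}$ lies below any given compact subinterval of $I$. So $F$ obeys the law by Lemma 2.

Conversely, replace each zero constant in the circuit of Lemma 6 by $\delta>0$. Areas and delays can only increase, so the lower bound still holds. The set of sizings is compact, so the increases are uniformly below $1/H$ when $\delta$ is small enough. As $H\to\infty$, the resulting curves converge to $\hat F$ uniformly on compact subsets of $(T_r,T_0)$. Letting $[T_r,T_0]$ exhaust $I$ and $\hat F$ tend to $F$, a diagonal sequence attains $F$. □

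*Corollary 1:* A power law $CT^{-\eta}$ is attainable on an interval if and only if $\eta$ is a nonnegative integer. Every attainable curve is a convex function of the frequency $1/T$.

*Proof:* A constant intensity satisfies (2) exactly when $\varphi(\eta)=0$. Convexity in $1/T$ means $y''+y'^2-y'\ge0$. This holds for extremals because $\varphi(\eta)\ge\eta(1-\eta)$, and a supremum of convex functions is convex. □

The law also makes fractional figures of merit well conditioned, uniformly over all circuits.

*Corollary 2:* For each noninteger $\eta>0$, there is a function $G_\eta$, with $G_\eta(t)>1$ for $t\ne1$, such that the following holds in every circuit. If $x^*$ minimizes $\mathrm{Area}\cdot\mathrm{Delay}^\eta$, then at any sizing $x$ this product is at least $G_\eta(\mathrm{Delay}(x)/\mathrm{Delay}(x^*))$ times its minimum.

*Proof:* Minimize $\ln\mathrm{Area}+\eta\ln T$ subject to the path constraints, with $T$ as a variable. This program is convex in logarithmic variables and strictly feasible. Its Kuhn–Tucker conditions give a pair $(x^*,\mu)$ optimal for $T^*=\mathrm{Delay}(x^*)$, with $mT^*=\eta\,\mathrm{Area}(x^*)$.

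By Lemma 4, we may take $G_\eta(t)=t^\eta E(t)$, where $E$ is the extremal through $(1,1)$ with intensity $\eta$. This extremal is strictly convex on log–log axes, so $G_\eta(t)>1$ for $t\ne1$. □

For example, $G_{1/2}(t)=(t^{1/2}+t^{-1/2})/2$.

## IV. Extensions

### A. Blending Two Sizings

Let $x$ and $x'$ be sizings of one circuit, with delays at most $T_1,T_2$ and areas at most $A_1,A_2$, where $T_1>T_2$ and $A_1<A_2$. Their weighted geometric means are guaranteed to reach the straight line between these points on log–log axes [4]. We now reach the extremal between them, which is strictly lower unless the line has integer slope.

Exactly one extremal $E$ joins the two points. Indeed, as the intensity at $(T_1,A_1)$ grows from $0$ to $\infty$, the value at $T_2$ grows continuously and strictly from $A_1$ to $\infty$. So $E$ can be found by bisection.

**ALGORITHM BLEND:**

Output: a sizing $x''$ for a delay bound $T\in(T_2,T_1)$

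1. Write $E$ in the form (3), based at $(T_1,A_1)$. Find $1<\sigma<\tau$ with $S(\sigma)=T$ and $S(\tau)=T_2$.
2. Solve for $\beta_1,\beta_2$ the two linear equations
$$\beta_1+\beta_2\tau^{-1/l}=\sigma^{-1/l},\qquad l=k+1,\ k+2.$$
3. Let $M(a,b)=\max_{l=0,1,2,\dots}M_l(a,b)$, where $M_0(a,b)=\min(a,b)$ and
$$M_l(a,b)=\left(\beta_1a^{-1/l}+\beta_2b^{-1/l}\right)^{-l}\qquad(l\ge1).$$
4. **for** $i:=1$ **to** $n$ **do** $x_i'':=M(x_i,x_i')$.

The algorithm never reads the netlist. Its analysis uses the Hölder inequality for power means that is familiar from Brunn–Minkowski theory [9].

*Lemma 7:* The maximum defining $M(a,b)$ is attained and lies between $a$ and $b$. Moreover, $M(1,\tau)=\sigma$, and for all positive $a,b,a',b'$,

$$\frac{M(a,b)}{M(a',b')}\ \le\ \beta_1\frac a{a'}+\beta_2\frac b{b'}. \tag{8}$$

*Proof:* Subtracting the equations of Step 2 shows that $\beta_2>0$. Multiplying each by $\tau^{1/l}$ before subtracting shows that $\beta_1>0$. Hence

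$$\psi(\zeta)=\beta_1\sigma^\zeta+\beta_2(\sigma/\tau)^\zeta$$

is strictly convex. It equals $1$ at $1/(k+1)$ and $1/(k+2)$. Therefore $\psi(1/l)\ge1$ for every integer $l\ge1$, and $\beta_1+\beta_2=\psi(0)>1$.

The bound $M_l(a,b)\le(\beta_1+\beta_2)^{-l}\max(a,b)$ now gives the first assertion. The identity $M_l(1,\tau)=\sigma\psi(1/l)^{-l}$ for $l\ge1$ gives the second.

For $l\ge1$, Hölder's inequality yields

$$\left(\beta_1a'^{-1/(l+1)}+\beta_2b'^{-1/(l+1)}\right)^{l+1}\le\left(\beta_1\frac a{a'}+\beta_2\frac b{b'}\right)\left(\beta_1a^{-1/l}+\beta_2b^{-1/l}\right)^l.$$

So $M_l(a,b)/M_{l+1}(a',b')$ is at most the right side of (8). For $l=0$ the same bound is immediate. Choosing $l$ with $M_l(a,b)=M(a,b)$ proves (8). □

*Theorem 2:* BLEND returns a sizing with delay at most $T$ and area at most $E(T)$. No smaller area can be guaranteed for all circuits from the numbers $T_1,A_1,T_2,A_2$.

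*Proof:* By Lemma 7, $x''$ respects the size bounds. Also $M(1,1)=1$, so (8) applies to every term of the ratio form. Each path therefore has delay at most $\beta_1S(1)+\beta_2S(\tau)$.

Taking $(a',b')=(1,\tau)$ in (8) gives $x_i''\le\sigma(\beta_1x_i+\beta_2x_i'/\tau)$. So the area is at most $\sigma(\beta_1B(1)+\beta_2B(\tau)/\tau)$.

Both $S(\tau)$ and $B(\tau)/\tau$ are linear combinations of $\tau^{-1/(k+1)}$ and $\tau^{-1/(k+2)}$. By Step 2, the two bounds equal $S(\sigma)=T$ and $B(\sigma)=E(T)$.

For the last assertion, $(1-\epsilon)E$ is an extremal, so it is attainable by Theorem 1. Some circuit thus has $A(T_1)\le A_1$, $A(T_2)\le A_2$, and $A(T)\ge(1-2\epsilon)E(T)$. □

### B. Several Deadlines

Suppose that the outputs form $t$ groups with separate deadlines $\mathbf T=(T_1,\dots,T_t)$. We do not characterize all the resulting tradeoff surfaces, but we can identify the power laws among them.

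*Theorem 3:* Let $\eta_1,\dots,\eta_t>0$. With arbitrary positive circuit constants, $F(\mathbf T)=\prod_jT_j^{-\eta_j}$ is a pointwise limit of minimum-area functions on some open set if and only if every $\eta_j$ is an integer.

*Proof:* We write $|\cdot|$ for the sum of coordinates and $\tau^\theta$ for $\prod_j\tau_j^{\theta_j}$. Let $\Theta$ consist of the vectors $k/(|k|+1)$, $k\in\mathbb Z_{\ge0}^t$, together with the unit simplex. This set is compact.

Suppose that $F$ is such a limit, and fix $\mathbf T$ in the open set. Eventually the circuits are strictly feasible at $\mathbf T$. Let $m_j$ be the total optimal multiplier of the paths ending in group $j$. Repeat the proof of Lemma 3 with separate arcs and a separate factor $\tau_j$ for each group. A path with $k_j$ arcs from group $j$ yields the exponent $k/(|k|+1)$ or $k/|k|$, according to its supply. So there is a measure $\pi$ on $\Theta$, with mass $A(\mathbf T)+\sum_jm_jT_j$ and first moments $m_jT_j$, such that for all $\mathbf T'$ and $\tau$,

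$$A(\mathbf T')+\sum_j\tau_jm_jT_j'\ \ge\ \int\tau^\theta\,d\pi(\theta). \tag{9}$$

At $\tau=\mathbf1$, this says that $-m$ is a subgradient of $A$. Hence $m_jT_j\to\eta_jF(\mathbf T)$ along the sequence. Passing to a subsequence, (9) holds for $F$ with a measure of mass $(1+|\eta|)F(\mathbf T)$ and mean $\bar\theta=\eta/(1+|\eta|)$.

For $\tau$ near $\mathbf 1$, take $T_j'=T_j\tau^{\bar\theta}/\tau_j$. The left side of (9) becomes the mass times $\tau^{\bar\theta}$. So Jensen's inequality is tight for all these $\tau$, and $\pi$ is concentrated at $\bar\theta$. Since $\bar\theta\in\Theta$ and $|\bar\theta|<1$, the vector $\eta$ is integral.

Conversely, let $\eta$ be integral and $K=|\eta|$. Take $N$ ideal chains of $K$ stages as in Steps 1–3 of Section III-E, but with $\hat r=1/N$ for stage gates, last gates fixed at size $1$, and wide bounds elsewhere. Link stage $s$ of each chain to stage $s$ of the next, forming row $s$. Assign the first $\eta_1$ rows to group 1, the next $\eta_2$ to group 2, and so on. Link the end of each row to an output of its group, and put the chain outputs in group $t$.

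Let $T_1<\dots<T_t$. A path ending in row $s$ uses at most $N+K$ stage gates, all in rows up to $s$. So giving each stage of group $j$ the size ratio $x_{s+1}/x_s=T_jN/(N+K)$ meets all deadlines, with area $(1+K/N)^KF(\mathbf T)$.

On the other hand, in any feasible sizing the average ratio in a row of group $j$ is at most $T_j$. The area is the average over chains of the reciprocal product of their ratios, so it is at least $F(\mathbf T)$ by convexity. Let $N\to\infty$, and remove the zero constants as in Theorem 1. □

### C. Power Consideration

Dynamic power is a nonnegative linear function of the sizes plus a constant. The constant acts as the area of a component of fixed size. So the curvature law and BLEND apply to dynamic power.

Short-circuit power is different. In [5], it is proportional to the size of a gate times the delay of its driver. Let gate 1, with delay $\delta/x_1$, drive gate 2, with delay $1/x_2$. Take the cost $x_1+x_2D_1/\delta=x_1+x_2/x_1$. As $\delta\to0$ and the size bounds widen, the least cost at delay $T$ tends to $2T^{-1/2}$. Thus the law can fail for this objective, although the problem remains a geometric program.

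### D. Other Timing Models

The proofs of Lemmas 3 and 4 and of the guarantee of BLEND use only one fact about timing: the circuit delay is the maximum of finitely many expressions in ratio form. They therefore also cover intrinsic delays, pin-dependent capacitances, fixed nonnegative input arrival times, excluded false paths, and several process corners. They cover the linear slope model of [5] as well, provided that its coefficients are nonnegative and slopes are propagated either path by path or by taking the worst input slope.

## V. Numerical Examples

The values in this section are computed from the formulas above. We have not run benchmark circuits.

Suppose that a circuit has been solved at $(T,A)=(1,1)$ with total multiplier $m=1/2$. Table I compares three lower bounds available without solving another subproblem. The last is itself an attainable curve.

**TABLE I.** Lower Bounds on Area from One Solved Point

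| Bound | Formula | $T=1/4$ | $T=1/16$ |
|---|---|---|---|
| Dual value of [5] | $1+(1-T)/2$ | 1.38 | 1.47 |
| Log–log convexity | $T^{-1/2}$ | 2.00 | 4.00 |
| Lemma 4 | $(1+1/T)/2$ | 2.50 | 8.50 |

Next take an ideal circuit with two independent gates. Their delays are $1/(Rx_1)$ and $1/x_2$, both sizes are at least $1$, and the area is $x_1$. The sizings $(1,1)$ and $(R,R^2)$ are optimal for $T=1$ and $T=R^{-2}$.

For $T=1/R$, BLEND has $k=0$, $\beta_1=1/(R(R+1))$, and $\beta_2=R^2/(R+1)$. Its guarantee is $2R/(R+1)<2$, while geometric interpolation needs area $\sqrt R$. The gap is thus unbounded even when both given sizings are optimal. Table II lists some values.

**TABLE II.** Area of the Interpolated Sizing at $T=1/R$

| $R$ | Geometric mean | Guarantee of BLEND | Result of BLEND | Optimum |
|---|---|---|---|---|
| 4 | 2.00 | 1.60 | 1.18 | 1 |
| 16 | 4.00 | 1.88 | 1.06 | 1 |
| 100 | 10.00 | 1.98 | 1.01 | 1 |

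The gains are smaller over narrow ranges and at high intensities. For example, $\varphi(1/2)=1/4$, $\varphi(3/2)=3/28$, and $\varphi(5/2)=5/68$. A fractional power law can therefore still be a useful local fit.

## VI. Conclusion

We have characterized the limits of area–delay tradeoff curves for continuous gate and wire sizing under Elmore delay, with arbitrary positive constants. They are exactly the curves that obey the curvature law. Necessity comes from a second flow in the Lagrangian subproblem, and sufficiency from an array of identical slices. The extremal curves give sharp bounds for extrapolating from one solved point and for interpolating between two, and BLEND achieves the latter bound.

The circuits in our converse are deep, and their constants are widely spread. Circuits of bounded depth, or circuits drawn from one cell library, may obey stronger laws. Finding those laws, and characterizing all tradeoff surfaces for several deadlines, remain open.
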